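\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\boldeta}{\boldsymbol{\eta}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}

\title{Adaptation to the Condition Number from Gradient Signs Alone}
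\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimizers that ignore the scale of each partial derivative are often credited with doing the work of a good diagonal preconditioner. Outside special cases such as separable functions, however, the known guarantees for sign-based methods lose a polynomial factor in the dimension. We show that this loss is unnecessary, even when the algorithm sees nothing but the signs of the gradient. The algorithm is Rprop, which has been in use for over thirty years without a general convergence theory. In Rprop, each coordinate multiplies its step size by $1+\alpha$ when its sign repeats and halves it when its sign flips.

Let $\kappa$ be the condition number of a smooth and strongly convex function after the best diagonal preconditioning. We prove the following results.
\begin{enumerate}
\item Rprop reaches any accuracy in $\tilde{\cO}(\kappa^{3/2})$ iterations, where the dimension, the accuracy, and the spread of the coordinate scales enter only through logarithms. It needs to know neither the preconditioner nor $\kappa$, and it tolerates bounded adversarial noise.
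\item This analysis is tight. Rprop is stable when $\alpha\le 2^{-10}/\sqrt{\kappa}$ and can diverge exponentially when $\alpha\ge 2^{8}/\sqrt{\kappa}$. For every $\alpha\in(0,1]$, its worst-case complexity is $\Omega(\kappa^{3/2})$.
\item Convexity is not essential. On smooth non-convex functions with positive curvature along the coordinate axes, a randomized Rprop drives the squared gradient norm down at the rate $\tilde{\cO}(1/T)$, and at a linear rate under the PL condition. The dimension again enters only through logarithms.
\end{enumerate}
\end{abstract}

\section{Introduction}

The coordinates of a machine learning problem can live on very different scales, and much of the success of coordinate-wise optimizers is attributed to their indifference to those scales. We study how far this indifference can be taken for the problem
\begin{equation}
\min_{\bx\in\R^d}F(\bx),
\end{equation}
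where $F$ is differentiable and $F^*=\inf F$ is finite.

\subsection{Sign Oracles and the Diagonal Condition Number}

For a diagonal matrix $D$ with positive entries $D_1,\dots,D_d$, let $\|\bx\|_D^2=\sum_iD_ix_i^2$. Our main assumption says that some rescaling of the coordinates makes $F$ well conditioned.

\begin{assumption}
\label{asp:cond}
There exist a positive diagonal matrix $D$ and $\kappa\ge1$ such that, for all $\bx,\by\in\R^d$,
\[
\frac12\|\by-\bx\|_D^2\le F(\by)-F(\bx)-\langle\nabla F(\bx),\by-\bx\rangle\le\frac\kappa2\|\by-\bx\|_D^2~.
\]
\end{assumption}

An $L$-smooth and $\mu$-strongly convex function satisfies this with $D=\mu I$ and $\kappa=L/\mu$, and the best $D$ may give a far smaller $\kappa$. The algorithm is not told $D$, so our bounds hold for the best choice.

We give the algorithm one bit per coordinate. At the query point $\bx_t$ it receives a vector $\bs_t\in\{-1,1\}^d$, and it never sees a function value or a magnitude.

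\begin{assumption}
\label{asp:sign}
There exists $\bsigma\in[0,\infty)^d$ such that $s_{t,i}\,\frac{\partial F}{\partial x_i}(\bx_t)\ge-\sigma_i$ for all $t$ and $i$.
\end{assumption}

We say that the signs are \emph{exact} if $\bs_t=\operatorname{sign}(\nabla F(\bx_t))$ with $\operatorname{sign}(0)=1$, in which case $\bsigma=\boldsymbol{0}$. The assumption also allows an adversary to add an error of size at most $\sigma_i$ to each partial derivative, and to multiply it by an arbitrary positive number at each step, before the sign is taken.

Our question is whether this information suffices to minimize $F$ in a number of queries that is polynomial in $\kappa$ and only polylogarithmic in $d$.

\subsection{Scale-free and Sign-based Algorithms}

An algorithm is \emph{scale-free} if rescaling each coordinate of all its gradients by a fixed positive number leaves its iterates unchanged \citep{OrabonaP15}. \citet[Section~3.5]{Zhuang22} proposed that such algorithms inherit the benefits of an optimal diagonal preconditioner, and that proposal is our starting point. The argument given there compares $F$ with functions whose Hessian is $\Lambda\nabla^2F$ for a diagonal $\Lambda$. Since a Hessian is symmetric, interacting coordinates must be scaled equally, so the argument helps only when $F$ splits into independent blocks. For general $F$, the same work proves a bound of $\cO(d\frac L\mu\log\frac1\epsilon)$ for restarted AdaGrad.

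Other approaches use exact gradients. Under Assumption~\ref{asp:cond}, the multidimensional backtracking of \citet{KunstnerPSH23} contracts by $1-1/(\sqrt{2d}\,\kappa)$ per accepted step. \citet{GaoCYU24} approach the rate of the best diagonal preconditioner asymptotically, and \citet{TyurinPKO26} treat the same class with function values and a known $F^*$. For quadratics, \citet{JambulapatiLMSST23} compute a near-optimal $D$ from $\tilde{\cO}(\kappa^{3/2})$ matrix-vector products, and they note that an accelerated method with Jacobi scaling solves the problem in $\tilde{\cO}(\kappa)$ iterations. All of these methods rely on magnitudes.

For sign-based methods, the question is interesting even when $D=\mu I$ is known. The analyses of sign descent go through smoothness in the $\ell_\infty$ norm, whose constant can be $d$ times the Euclidean one \citep{KarimiNS16,BernsteinWAA18,BallesPL20}. \citet{RamdasS13} optimize from signs one coordinate at a time, and \citet{AnikinGZG26} show that halving a box according to the signs is optimal on a restricted class of functions. We know of no earlier bound from signs alone, for general smooth and strongly convex functions, that is polylogarithmic in $d$.

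\begin{algorithm}[t]
\caption{Rprop without weight backtracking \citep{Riedmiller94}}
\label{alg:rprop}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bx_1\in\R^d$, growth rate $\alpha\in(0,1]$, step sizes $\eta_0\ge\eta_{\min}>0$
\STATE \textbf{Set} $\eta_{1,i}=\eta_0$ for all $i$ and \textbf{receive} the signs $\bs_1$ at $\bx_1$
\FOR{$t=1,2,\ldots$}
\STATE \textbf{Update} $\bx_{t+1}=\bx_t-\boldeta_t\odot\bs_t$
\STATE \textbf{Receive} the signs $\bs_{t+1}$ at $\bx_{t+1}$
\STATE \textbf{Set} $\eta_{t+1,i}=(1+\alpha)\eta_{t,i}$ if $s_{t+1,i}=s_{t,i}$, and $\eta_{t+1,i}=\max(\eta_{t,i}/2,\eta_{\min})$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

We answer the question with Algorithm~\ref{alg:rprop}. It is the simplest standard form of Rprop \citep{RiedmillerB93,Riedmiller94}, without the customary upper limit on the step sizes. The usual default is $\alpha=0.2$, and the idea of steering step sizes by sign changes goes back to \citet{Kesten58}. Earlier convergence results concern modifications that use magnitudes or function values \citep{AnastasiadisMV05}, and \citet{Bailey15} documents failures of Rprop and of such a modification. To our knowledge, no rate for Rprop itself was known on this class.

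\subsection{Structure of the Paper}

Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:lower} shows that both its restriction on $\alpha$ and its rate are tight. Section~\ref{sec:nonconvex} treats non-convex functions, and Section~\ref{sec:conclusions} concludes.

\subsection{Notations}

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $\odot$ is the coordinate-wise product, and $D_{\min}=\min_iD_i$. The symbol $\cO$ hides only absolute constants, while $\tilde{\cO}$ also hides logarithms. Coordinate $i$ \emph{flips at step $t$} if $s_{t+1,i}\ne s_{t,i}$.

\section{Adaptation to the Diagonal Condition Number}
\label{sec:upper}

We state and discuss the guarantee in Section~\ref{ssec:statement} and prove it in Section~\ref{ssec:analysis}.

\subsection{Rprop Converges at a Nearly Dimension-free Rate}
\label{ssec:statement}

\begin{thm}
\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose that Assumptions~\ref{asp:cond} and~\ref{asp:sign} hold and that $\alpha\le2^{-10}/\sqrt\kappa$. For $T\ge1$, define
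\[
E=F(\bx_1)-F^*+\frac{\eta_0^2\tr D}{\alpha^2},\qquad
\beta=\frac{\eta_{\min}^2\tr D}{\alpha^2}+\alpha\|\bsigma\|_{D^{-1}}^2,\qquad
\Lambda=\ln\frac{E+T\beta}{\eta_{\min}^2D_{\min}}~.
\]
Then, with $\tau=C\kappa\Lambda^3/\alpha$, Algorithm~\ref{alg:rprop} guarantees
\[
F(\bx_T)-F^*\le C\left(e^{-T/\tau}E+\tau\beta\right)~.
\]
\end{thm}

The price of a small $\eta_{\min}$ is logarithmic, so the second term can be made negligible when the signs are exact. Moreover, $\alpha$ can be set from the budget alone.

\begin{corollary}
\label{cor:main}
Suppose that Assumption~\ref{asp:cond} holds and that the signs are exact. For $\epsilon\in(0,1)$, set $\eta_{\min}=\eta_0\sqrt\epsilon/T$ and define
\[
E_0=F(\bx_1)-F^*+\eta_0^2\tr D,\qquad \ell=\ln\frac{2TE_0}{\epsilon\,\eta_0^2D_{\min}}~.
\]
There is an absolute constant $C'$ such that $F(\bx_T)-F^*=\cO(\epsilon E_0)$ in each of the following cases:
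\begin{enumerate}
\item $\alpha=2^{-10}/\sqrt\kappa$ and $T\ge C'\kappa^{3/2}\ell^4$;
\item $\alpha=T^{-1/3}$ and $T\ge C'\kappa^{3/2}\ell^6$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Note that $\ell\ge\ln(2T/\epsilon)\ge\ln2$. For large enough $C'$, both cases have $T^{-1/3}\le\alpha\le2^{-10}/\sqrt\kappa$. Hence $E\le T^{2/3}E_0$, $T\beta\le\epsilon E_0$, and $\Lambda\le3\ell$. In both cases we then get $\tau\le27C\kappa\ell^3/\alpha\le T/\ell$. It follows that $e^{-T/\tau}E\le\epsilon E_0$ and $\tau\beta\le2\epsilon E_0$.
\end{proof}

\textbf{Adaptivity to the scales.} In the second case of the corollary, the algorithm is given no information about $F$. The initial step size is arbitrary, and the dimension and the entries of $D$ affect the time to reach a given error only through logarithms. Each coordinate uses only its own sequence of bits.

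\textbf{Adaptivity to noise.} The algorithm does not use $\bsigma$. With noise, the error decreases at the same rate, up to the change in $\Lambda$, until it reaches the additional term $\tilde{\cO}(\kappa\|\bsigma\|_{D^{-1}}^2)$.

\textbf{Unbounded smoothness.} The iterates are unchanged if $F$ is replaced by $\psi\circ F$ with $\psi'>0$. Thus Rprop approaches the minimizer equally fast on $\exp(F)$, whose Hessian is unbounded, and on the non-convex function $\arctan(F)$.

\textbf{Why $1/\sqrt\kappa$ appears.} Take $D=I$ and consider a coordinate with step size about $\eta$. The usual descent lemma charges it $\kappa\eta^2$ at every step. We show that it needs to be charged only when it flips. A flip halves the step size, so flips at this scale occur about once in $1/\alpha$ steps. In between, the coordinate travels a distance $\eta/\alpha$, which by strong convexity is worth a decrease of about $\eta^2/\alpha^2$. This pays for the flip when $\alpha^2\kappa$ is small.

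\subsection{Convergence Analysis}
\label{ssec:analysis}

We work in the variables $D^{1/2}\bx$. There, Assumption~\ref{asp:cond} holds with $D=I$, Assumption~\ref{asp:sign} holds with $\sigma_i/\sqrt{D_i}$ in place of $\sigma_i$, and all step sizes of coordinate $i$, including the minimum one, are multiplied by $\sqrt{D_i}$. We keep the symbols $\bx_t$, $\boldeta_t$, and $\bsigma$ for the rescaled quantities. We write $\bg_t=\nabla F(\bx_t)$, $\Delta_t=F(\bx_t)-F^*$, and
\[
S_t=\|\boldeta_t\|^2,\qquad
\Phi_t=\sum_{i\text{ flips at step }t}\eta_{t,i}^2,\qquad
W_t=\sum_{i=1}^d\eta_{t,i}|g_{t,i}|,\qquad
\nu=\eta_{\min}^2\tr D~.
\]
We use two standard facts \citep[Theorems~2.1.5 and~2.1.10]{Nesterov04}: $\Delta_t\le\frac12\|\bg_t\|^2$, and
\begin{equation}
\label{eq:coco}
F(\by)-F(\bx)-\langle\nabla F(\bx),\by-\bx\rangle\ge\frac1{2\kappa}\|\nabla F(\by)-\nabla F(\bx)\|^2\quad\text{for all }\bx,\by~.
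\end{equation}
Let $m$ be the power of two with $\frac1{128\alpha}<m\le\frac1{64\alpha}$. Then $\kappa\le m^2/64$. Since $\eta_{t,i}/2\le\eta_{t+1,i}\le(1+\alpha)\eta_{t,i}$ and $(1+\alpha)^{2m}\le2$, we also have
\begin{equation}
\label{eq:slow}
\eta_{t+k,i}\le2\eta_{t,i}\quad\text{and}\quad S_{t+k}\le2S_t\qquad\text{for }0\le k\le m~.
\end{equation}

The proof rests on five lemmas. The first says that flips must be paid for by earlier growth. It uses only the step size rule.

\begin{lemma}
\label{lem:budget}
For all $t$, we have $S_{t+1}\le(1+3\alpha)S_t-\frac34\Phi_t+\nu$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:budget}]
If coordinate $i$ does not flip, then $\eta_{t+1,i}^2\le(1+3\alpha)\eta_{t,i}^2$. If it flips, then $\eta_{t+1,i}^2\le\frac14\eta_{t,i}^2+D_i\eta_{\min}^2$. Now sum over $i$.
\end{proof}

The second is a descent inequality that charges smoothness only to the coordinates that flip.

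\begin{lemma}
\label{lem:descent}
For all $t$, we have $\Delta_{t+1}\le\Delta_t-\frac12W_{t+1}+2\kappa\Phi_t+2\|\bsigma\|\sqrt{S_t}$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $h_i=|g_{t+1,i}-g_{t,i}|$ and $o_i=\max(0,-s_{t,i}g_{t+1,i})$, so that $-s_{t,i}g_{t+1,i}=-|g_{t+1,i}|+2o_i$. Applying~\eqref{eq:coco} with $\bx=\bx_{t+1}$ and $\by=\bx_t$ gives
\[
\Delta_{t+1}-\Delta_t\le\sum_{i=1}^d\left(-\eta_{t,i}|g_{t+1,i}|+2\eta_{t,i}o_i-\frac{h_i^2}{2\kappa}\right)~.
\]
If coordinate $i$ does not flip, Assumption~\ref{asp:sign} at time $t+1$ gives $o_i\le\sigma_i$. If it flips, the assumption at time $t$ gives $o_i\le\sigma_i+h_i$, and we use $2\eta_{t,i}h_i-h_i^2/(2\kappa)\le2\kappa\eta_{t,i}^2$. The claim follows from $\eta_{t,i}\ge\eta_{t+1,i}/2$ and the Cauchy--Schwarz inequality.
\end{proof}

The third compares $W_t$ with what happens over the next $m$ steps.

\begin{lemma}
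\label{lem:window}
For all $t$ and $1\le k\le m$,
\begin{equation}
\label{eq:window}
\max\left(\frac12\|\bx_{t+k}-\bx_t\|^2,\ \frac1{2\kappa}\|\bg_{t+k}-\bg_t\|^2\right)\le\Delta_{t+k}-\Delta_t+2kW_t~.
\end{equation}
Moreover, with $P_t=\sum_{j=t}^{t+m-1}\Phi_j$,
\begin{equation}
\label{eq:work}
W_t\ge\frac m8S_t-\frac m2P_t-\frac{8\|\bsigma\|^2}m~.
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:window}]
By Assumption~\ref{asp:cond} and~\eqref{eq:coco}, the left side of~\eqref{eq:window} is at most $\Delta_{t+k}-\Delta_t-\langle\bg_t,\bx_{t+k}-\bx_t\rangle$. By~\eqref{eq:slow}, $|x_{t+k,i}-x_{t,i}|\le2k\eta_{t,i}$. This proves~\eqref{eq:window}.

A coordinate that does not flip at steps $t,\dots,t+m-1$ satisfies $|x_{t+m,i}-x_{t,i}|\ge m\eta_{t,i}$. If instead its first flip among these steps is at step $j$, then $\eta_{j,i}\ge\eta_{t,i}$, so it contributes at least $\eta_{t,i}^2$ to $P_t$. Therefore,
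\[
\|\bx_{t+m}-\bx_t\|^2\ge m^2(S_t-P_t)~.
\]
On the other hand, Lemma~\ref{lem:descent}, \eqref{eq:slow}, and $2\kappa\le m^2/2$ give
\[
\Delta_{t+m}-\Delta_t\le\frac{m^2}2P_t+4m\|\bsigma\|\sqrt{S_t}~.
\]
Substituting both bounds into~\eqref{eq:window} with $k=m$ yields $W_t\ge\frac m4S_t-\frac m2P_t-2\|\bsigma\|\sqrt{S_t}$. Finally, $2\|\bsigma\|\sqrt{S_t}\le\frac m8S_t+8\|\bsigma\|^2/m$.
\end{proof}

These three lemmas imply stability. Define
\[
\cE_t=\Delta_t+m^2S_t,\qquad b=m^2\nu+\frac{\|\bsigma\|^2}m,\qquad R_{p,q}=\cE_p+(q-p+m)b~.
\]

\begin{lemma}
\label{lem:stable}
There is an absolute constant $C_1\ge1$ such that, for all $1\le p\le q$,
\[
\cE_q+\sum_{t=p+1}^q(W_t+mS_t)\le C_1R_{p,q}~.
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:stable}]
The case $p=q$ is trivial, so let $p<q$. Write $R=R_{p,q}$ and
\[
\bar S=\sum_{t=p+1}^qS_t,\qquad \bar W=\sum_{t=p+1}^qW_t,\qquad\bar\Phi=\sum_{t=p}^{q+m-1}\Phi_t~.
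\]
By~\eqref{eq:slow}, $S_t\le2S_p$ for $p\le t\le p+m$, and $S_t\le2S_{t-m}$ for later $t$. Hence $\sum_{t=p}^{q+m-1}S_t\le4mS_p+2\bar S$. Summing Lemma~\ref{lem:budget} over the same range and using $\alpha m\le1/64$, we obtain
\begin{equation}
\label{eq:flips}
\bar\Phi\le\frac43\Big(S_p+3\alpha(4mS_p+2\bar S)+(q-p+m)\nu\Big)\le\frac{\bar S}{8m}+\frac{2R}{m^2}~.
\end{equation}
Next, sum~\eqref{eq:work} over $t=p+1,\dots,q$. Each $\Phi_j$ occurs at most $m$ times, so
\begin{equation}
\label{eq:worksum}
\bar W\ge\frac m8\bar S-\frac{m^2}2\bar\Phi-8R\ge\frac m{16}\bar S-9R~.
\end{equation}
Now sum Lemma~\ref{lem:descent} over $t=p,\dots,q-1$. By~\eqref{eq:flips}, $2\kappa\bar\Phi\le\frac{m^2}{32}\bar\Phi\le\frac m{256}\bar S+\frac R{16}$. Also, $2\|\bsigma\|\sqrt{S_t}\le\frac m{256}S_t+256\|\bsigma\|^2/m$. Thus,
\[
\Delta_q+\frac12\bar W\le\frac m{128}\bar S+258R\le\frac18\bar W+260R,
\]
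where the second inequality is~\eqref{eq:worksum}. So $\Delta_q$ and $\bar W$ are $\cO(R)$, and by~\eqref{eq:worksum} so is $m\bar S$. Finally, \eqref{eq:slow} gives $m^2S_q\l e2m^2S_p$ if $q-p\le m$, and $m^2S_q\le2m\bar S$ otherwise.
\end{proof}

Stability does not yet give convergence, because $W_t$ may be small merely because the important coordinates have tiny step sizes. However, a coordinate can keep a tiny step size only by flipping, and then its partial derivative is no larger than its own fluctuation, up to the noise. Different coordinates flip at different times, so we need a maximal inequality. We obtain it from the dyadic decomposition behind the Rademacher--Menshov theorem.

\begin{lemma}
\label{lem:grad}
Let $n\ge m$ be a power of two, and let $p<q$. Suppose that no coordinate has $n$ consecutive equal signs during the times $p+1,\dots,q+n$. Then
\[
\sum_{t=p+1}^q\|\bg_t\|^2=\cO\left(\kappa n\left(\ln^2m+\frac nm\right)R_{p,q+n}\right)~.
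\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Write $n=2^J$ and $R=R_{p,q+n}$. For $0\le j\le J$, define
\[
A^{(j)}_{t,i}=\max_{0\le k<2^j}|g_{t+k,i}-g_{t,i}|,\quad
M_j^2=\sum_{t=p+1}^{q+n-2^j}\sum_{i=1}^d\big(A^{(j)}_{t,i}\big)^2,\quad
V_j^2=\sum_{t=p+1}^{q+n-2^j}\|\bg_{t+2^j}-\bg_t\|^2~.
\]
For $k=2^j\le m$, we sum~\eqref{eq:window} over $t$. The differences $\Delta_{t+k}-\Delta_t$ telescope, leaving $k$ terms with a positive sign. Lemma~\ref{lem:stable} bounds each of these terms, and also the sum of the $W_t$, by $C_1R$. Thus $V_j^2\le6C_1\kappa2^jR$. For every $j<J$, the triangle inequality gives $V_{j+1}\le2V_j$. Consequently,
\[
2^{-j/2}V_j\le\sqrt{6C_1\kappa R}\,\max\left(1,\sqrt{2^j/m}\right)~.
\]
Splitting a window into two halves shows that
\[
A^{(j+1)}_{t,i}\le\max\big(A^{(j)}_{t,i},A^{(j)}_{t+2^j,i}\big)+|g_{t+2^j,i}-g_{t,i}|,
\]
so $M_{j+1}\le\sqrt2M_j+V_j$ by Minkowski's inequality. Since $M_0=0$,
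\begin{equation}
\label{eq:chain}
\frac{M_J}{\sqrt n}\le\sum_{j<J}2^{-j/2}V_j\le\sqrt{6C_1\kappa R}\left(\log_2m+3\sqrt{n/m}\right)~.
\end{equation}

Fix $p<t\le q$ and $i$. Both signs occur among $s_{t,i},\dots,s_{t+n-1,i}$, so there is $k<n$ with $s_{t+k,i}\,g_{t,i}=-|g_{t,i}|$. By Assumption~\ref{asp:sign},
\[
|g_{t,i}|-\sigma_i\le s_{t+k,i}(g_{t+k,i}-g_{t,i})\le A^{(J)}_{t,i}~.
\]
Therefore $\sum_{t=p+1}^q\|\bg_t\|^2\le2M_J^2+2(q-p)\|\bsigma\|^2\le2M_J^2+2mR$, and~\eqref{eq:chain} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the analysis, continue the run beyond time $T$ with exact signs. We have $\cE_1\le E$, $b\le128\beta$, and $\Lambda\ge2\ln(1/\alpha)\ge\max(1,\ln m)$. By Lemma~\ref{lem:stable},
\[
S_t=\cO(E+T\beta)=\cO\big(e^\Lambda\eta_{\min}^2D_{\min}\big)\qquad\text{for all }t\le2T~.
\]
After $n$ consecutive equal signs, the squared step size of a coordinate is at least $(1+\alpha)^{2(n-1)}\eta_{\min}^2D_{\min}$. Hence there is a power of two $n\ge m$, with $n=\cO(\Lambda/\alpha)$, such that no coordinate has $n$ consecutive equal signs up to time $2T$.

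Recall that $\Delta_t\le\frac12\|\bg_t\|^2$ and note that $n/m=\cO(\Lambda)$. Lemmas~\ref{lem:stable} and~\ref{lem:grad} then give a number $\tau_0\ge n$, with $\tau_0=\cO(\kappa\Lambda^3/\alpha)$, such that
\begin{equation}
\label{eq:sumE}
\sum_{t=p+1}^q\cE_t\le\tau_0R_{p,q+n}\qquad\text{whenever }p<q\le2T-n~.
\end{equation}
Let $N=\lceil2C_1\tau_0\rceil$ and suppose that $p+N\le T$. By~\eqref{eq:sumE} with $q=p+N$, some $t$ with $p<t\le p+N$ satisfies $\cE_t\le\frac{\tau_0}N(\cE_p+3Nb)$. Applying Lemma~\ref{lem:stable} from this time on,
\[
\cE_{p+N}\le C_1(\cE_t+2Nb)\le\frac12\cE_p+\cO(Nb)~.
\]
We iterate this inequality $\lfloor(T-1)/N\rfloor$ times and use Lemma~\ref{lem:stable} for the remaining steps. This gives $\cE_T=\cO(2^{-T/N}E+N\beta)$, which implies the theorem.
\end{proof}

\section{The Analysis of Rprop is Tight}
\label{sec:lower}

Theorem~\ref{thm:main} requires $\alpha=\cO(1/\sqrt\kappa)$ and then needs about $\kappa/\alpha$ iterations. We show that neither feature can be improved.

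Throughout this section, the signs are exact and $\eta_{\min}\le\eta_0/3$. Our examples start with different step sizes in different coordinates. This loses no generality: rescaling the coordinates makes them all equal to $\eta_0$, and it changes $D$ but not $\kappa$. In the part of each run that we analyze, no step size falls below a third of its initial value, so $\eta_{\min}$ plays no role.

\subsection{When the Step Sizes Grow Too Fast}

\begin{thm}
\label{thm:diverge}
Let $2^8/\sqrt\kappa\le\alpha\le1$. There are a function satisfying Assumption~\ref{asp:cond} in dimension $d\le3/\alpha$ and a starting point for which $F(\bx_t)$ grows exponentially under Algorithm~\ref{alg:rprop}.
\end{thm}

In particular, no fixed $\alpha$ works for all smooth and strongly convex functions. For the default $\alpha=0.2$, the example has dimension five.

In the example, all coordinates follow the same zigzag with staggered phases, so exactly one of them turns around at each step. We first write down this orbit and then fit a convex function to it. This strategy is due to \citet{GoujaudTD23}, who used it for the heavy-ball method, building on smooth convex interpolation \citep{TaylorHG17}.

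\begin{proof}[Proof of Theorem~\ref{thm:diverge}]
\textbf{One coordinate.} Let $d$ be the least integer with $(1+\alpha)^{d-1}>2$, and define $\lambda>1$ by $\lambda^d=(1+\alpha)^{d-1}/2$. Then $3\le d\le3/\alpha$ and $\lambda^d\le1+\alpha$, so $\lambda-1\le\alpha/d$. For $0\le k<d$, let
\[
a_k=(1+\alpha)^k\in[1,4],\qquad
p_k=\frac{\sum_{j=0}^{d-1}a_j}{1+\lambda^d}-\sum_{j=0}^{k-1}a_j,\qquad \varsigma_k=1~.
\]
Extend these sequences to all integers by $a_{k+d}=\lambda^da_k$, $p_{k+d}=-\lambda^dp_k$, and $\varsigma_{k+d}=-\varsigma_k$. Then $p_{k+1}=p_k-a_k\varsigma_k$ for all $k$. Also, $a_{k+1}=(1+\alpha)a_k$ if $\varsigma_{k+1}=\varsigma_k$, and $a_{k+1}=a_k/2$ otherwise. So these are the positions and step sizes of a coordinate of Rprop that receives the signs $\varsigma_k$.

Let $q_k=\lambda^{-k}p_k$, so that $q_{k+d}=-q_k$. For $0\le k<d$, we have $-a_k/\alpha\le p_k\le4/\alpha$, and therefore
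\[
q_k-q_{k+1}=\lambda^{-k-1}\big(a_k+(\lambda-1)p_k\big)\in\left[\tfrac14,6\right]~.
\]
Together with $q_{k+d}=-q_k$, this gives
\begin{equation}
\label{eq:zigzag}
|q_{k+1}-q_k|\le6\ \text{ for all }k,\qquad q_0-q_k\ge\frac{|k|}4\ \text{ for }|k|\le d~.
\end{equation}

\textbf{The orbit.} For $i=1,\dots,d$, set $x_{t,i}=\lambda^ip_{t-i}$, $\eta_{t,i}=\lambda^ia_{t-i}$, and $s_{t,i}=\varsigma_{t-i}$. Then $\bx_t=\lambda^t\bz_t$, where $z_{t,i}=q_{t-i}$. It suffices to construct a function $F$ that is positively homogeneous of degree two, satisfies Assumption~\ref{asp:cond} with $D=I$, and has $\operatorname{sign}(\nabla F(\bz_t))=\bs_t$ for all $t$. Indeed, $\bx_t$ is then a run of Rprop on $F$, and $F(\bx_t)\ge\frac12\lambda^{2t}\|\bz_t\|^2$.

Let $u_{t,i}=\varsigma_{t-i}$ if $d$ divides $t-i$, and $u_{t,i}=0$ otherwise. Thus $\bu_t$ is the signed unit vector of the coordinate that has just turned around, and $\langle\bu_r,\bz_t\rangle=q_{t-r}$. With $G=160d^2$, $L=32G$, and a small $\epsilon>0$, define
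\[
\bv_t=G\bu_t+\epsilon\bs_t-\bz_t,\qquad\by_t=\bz_t-\bv_t/L~.
\]
Increasing $t$ by one applies the same signed cyclic permutation to all of these vectors, and increasing $t$ by $d$ negates them. In particular, $\|\bz_t\|$, $\|\bv_t\|$, and $c=\langle\bv_t,\by_t\rangle$ do not depend on $t$.

We claim that $\langle\bv_t-\bv_r,\by_t\rangle>0$ whenever $k=t-r$ satisfies $0<|k|\le d$. By continuity, it is enough to check this for $\epsilon=0$. Since the norms do not depend on $t$,
\begin{align*}
\langle\bv_t-\bv_r,\by_t\rangle
&=G(q_0-q_k)-\frac12\|\bz_t-\bz_r\|^2-\frac1{2L}\|\bv_t-\bv_r\|^2\\
&\ge\frac{G|k|}4-\frac{4G^2}L-\left(\frac12+\frac1L\right)\|\bz_t-\bz_r\|^2
\ \ge\ (40-20-19)\,d^2|k|>0~.
\end{align*}
Here we used~\eqref{eq:zigzag}, which also gives $\|\bz_t-\bz_r\|^2\le36dk^2\le36d^2|k|$. Because $\bv_{r+d}=-\bv_r$, the claim implies $\max_r|\langle\bv_r,\by_t\rangle|=c>0$.

\textbf{The function.} Define
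\[
\phi(\by)=\frac1{2c}\max_r\langle\bv_r,\by\rangle^2,\qquad
F(\bx)=\frac12\|\bx\|^2+\min_{\by}\left(\phi(\by)+\frac L2\|\bx-\by\|^2\right)~.
\]
The last term is the Moreau envelope of a convex function, so it is convex and $L$-smooth. It is also homogeneous of degree two. Since $L+1\le2^{16}/\alpha^2\le\kappa$, Assumption~\ref{asp:cond} holds. By the claim, $\bv_t=L(\bz_t-\by_t)$ is a subgradient of $\phi$ at $\by_t$. Hence $\by_t$ attains the minimum for $\bx=\bz_t$, and
\[
\nabla F(\bz_t)=\bz_t+\bv_t=G\bu_t+\epsilon\bs_t~.
\]
The sign of this vector is $\bs_t$, as required.
\end{proof}

\subsection{When the Step Sizes Grow Slowly}

\begin{thm}
\label{thm:slow}
Let $\kappa\ge7$ and $\alpha\le1/32$. There are a quadratic function on $\R^2$ satisfying Assumption~\ref{asp:cond} and a starting point for which Algorithm~\ref{alg:rprop} has $F(\bx_t)-F^*\ge\frac14(F(\bx_1)-F^*)$ for all $t\le\kappa/(40\alpha)$.
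\end{thm}
\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Let $F(u,v)=\frac12(u^2+v^2)-\gamma uv$ with $\gamma=\frac{\kappa-1}{\kappa+1}\ge\frac34$, and start at $(1,1)$. Put $w=2(1-\gamma)$ and $r=2(1+\alpha)$, so that $1\le r-\gamma\le\frac32$. The two partial derivatives sum to $(1-\gamma)(u+v)$, which lies in $[w/2,w]$ while $1\le u+v\le2$. We follow the run for as long as $u+v\ge1$.

Call a time \emph{regular} if the following conditions hold:
\begin{itemize}
\item both partial derivatives are positive;
\item the step sizes are $a$ for the slow coordinate and $ra$ for the fast one, with $\alpha w/8\le a\le2\alpha w$;
\item the partial derivative of the fast coordinate is at least $w/4$.
\end{itemize}
We make time $1$ regular, with $a=\alpha w/8$.

After a regular time, both coordinates decrease. Once the slow one has traveled a distance $l$, its step size is $a+\alpha l$, its partial derivative has increased, and that of the fast one has decreased by $(r-\gamma)l$. So the fast coordinate flips first. Let $a'$ be the slow step size in the step that causes this flip, and let $a''=(1+\alpha)a'$. Before this step we have $l\le w$, and after it $l\ge w/8$. Hence $a'\le3\alpha w$ and $\alpha w/4\le a''\le4\alpha w$.

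Both step sizes now equal $a''$, and the fast partial derivative lies in $[-(r-\gamma)a',0)$. The next step preserves $u+v$ and raises this partial derivative by $(1+\gamma)a''>(r-\gamma)a'$. It therefore becomes positive and is at most $2a''\le w/4$, so the other one is at least $w/4$. The step sizes become $a''/2$ and $(1+\alpha)a''=ra''/2$. We have reached another regular time, with the roles of the coordinates exchanged.

Thus $u+v$ never increases, and each step decreases it by at most $(1+r)\cdot3\alpha w\le10\alpha w$. It stays at least $1$ for all $t\le1/(10\alpha w)=(\kappa+1)/(40\alpha)$. At all these times, $F(u,v)\ge\frac{1-\gamma}4(u+v)^2\ge\frac14F(1,1)$.
\end{proof}

For $\kappa\ge2^{26}$, the two theorems together cover every $\alpha\in(0,1]$. This gives the counterpart of Corollary~\ref{cor:main}.

\begin{corollary}
Let $\kappa\ge2^{26}$ and $\alpha\in(0,1]$. There is a problem satisfying Assumption~\ref{asp:cond} on which Algorithm~\ref{alg:rprop} either diverges or needs at least $\kappa^{3/2}/10240$ iterations to reduce the error by a factor of more than four.
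\end{corollary}

\section{Adaptation in the Smooth Non-convex Setting}
\label{sec:nonconvex}

In Section~\ref{sec:upper}, strong convexity ensured that long moves are rewarded. With randomized step lengths, curvature along the coordinate axes is enough for this purpose.

\begin{assumption}
\label{asp:coord}
There exist a positive diagonal matrix $D$ and $\rho\ge1$ such that
\[
\|\nabla F(\bx)-\nabla F(\by)\|_{D^{-1}}\le\rho\|\bx-\by\|_D\quad\text{for all }\bx,\by,
\]
and $F$ is $D_i$-strongly convex in $x_i$ when the other coordinates are held fixed.
\end{assumption}

For example, let $F(\bx)=\frac\lambda2\|\bx\|^2+\psi(A\bx)$, where $\psi$ is any $1$-smooth function that is bounded below. If the columns of $A$ have squared norm at most $\lambda/2$, the assumption holds with $D=\frac\lambda2I$ and $\rho=2+2\|A\|^2/\lambda$. It also holds for every least squares problem with nonzero columns, singular or not. In that case $\rho$ is the largest eigenvalue of the Gram matrix of the normalized columns.

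\subsection{A Randomized Rprop}

We change two lines of Algorithm~\ref{alg:rprop}. At step $t$, draw $\bzeta_t$ uniformly from $\{1,2\}^d$ and, independently, $\theta_t$ uniformly from $[0,1]$. With $\by_1=\bx_1$ and $\bs_1=\operatorname{sign}(\nabla F(\by_1))$, replace Lines~4 and~5 by
\begin{equation}
\label{eq:random}
\bx_{t+1}=\bx_t-\bzeta_t\odot\boldeta_t\odot\bs_t,\qquad
\by_{t+1}=\bx_t+\theta_t(\bx_{t+1}-\bx_t),\qquad
\bs_{t+1}=\operatorname{sign}(\nabla F(\by_{t+1}))~.
\end{equation}
Each step still makes one query. The device of querying at a random point of the step is taken from \citet{CutkoskyMO23}.

\begin{thm}
\label{thm:nonconvex}
Suppose that Assumption~\ref{asp:coord} holds, $\alpha\le2^{-17}/\rho^2$, and $\delta\in(0,1)$. With $K=1536\rho^2$, define
\[
E=F(\bx_1)-F^*+K\eta_0^2\tr D,\qquad
\beta=K\eta_{\min}^2\tr D,\qquad
n=1+\left\lceil\frac1\alpha\ln\frac{16(E+T\beta)}{\delta\,\eta_{\min}^2D_{\min}}\right\rceil~.
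\]
For the algorithm~\eqref{eq:random}, there is an event $\cG$ of probability at least $1-\delta$ such that
\[
\E\left[\mathbf 1_{\cG}\sum_{t=n+1}^T\|\nabla F(\bx_t)\|_{D^{-1}}^2\right]\le1024\rho^2n^2(E+T\beta)~.
\]
If $F$ also satisfies the Polyak--\L{}ojasiewicz (PL) condition $\|\nabla F(\bx)\|_{D^{-1}}^2\ge2\mu(F(\bx)-F^*)$ for all $\bx$, then
\[
\E\left[\mathbf 1_{\cG}\,(F(\bx_T)-F^*)\right]\le2e^{-T/\tau}E+\tau\beta,\qquad\text{where }\tau=529\rho^2n^2/\mu~.
\]
\end{thm}

With the largest allowed $\alpha$ and small $\eta_0$ and $\eta_{\min}$, the average squared gradient norm is $\tilde{\cO}(\rho^6(F(\bx_1)-F^*)/T)$, and the complexity under the PL condition is $\tilde{\cO}(\rho^6/\mu)$. For bounded $\rho$, these match the rates of gradient descent with the unknown preconditioner $D$, up to logarithms.

\subsection{Convergence Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
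We rescale so that $D=I$ and reuse $\Delta_t$, $S_t$, $\Phi_t$, and $\nu$ from Section~\ref{ssec:analysis}, but now $\bg_t=\nabla F(\by_t)$. Let $\E_t$ denote the expectation over $(\bzeta_t,\theta_t)$ given the past. Since $S_{t-1}\le4S_t$, we have $\|\by_{t+1}-\by_t\|\le\|\by_{t+1}-\bx_t\|+\|\bx_t-\by_t\|\le6\sqrt{S_t}$. Therefore,
\begin{equation}
\label{eq:lip}
\|\bg_{t+1}-\bg_t\|\le6\rho\sqrt{S_t}~.
\end{equation}

\textbf{Descent.} By the fundamental theorem of calculus, $\E_t[\Delta_{t+1}-\Delta_t]=\E_t\langle\bg_{t+1},\bx_{t+1}-\bx_t\rangle$. If coordinate $i$ does not flip, it contributes at most $-\eta_{t,i}|g_{t+1,i}|$ to this inner product. If it flips, it contributes at most $2\eta_{t,i}|g_{t+1,i}|$, and $|g_{t+1,i}|\le|g_{t+1,i}-g_{t,i}|$. By the Cauchy--Schwarz inequality and~\eqref{eq:lip},
\[
\E_t[\Delta_{t+1}-\Delta_t]\le-\sum_{i=1}^d\eta_{t,i}\,\E_t|g_{t+1,i}|+24\rho\,\E_t\sqrt{\Phi_tS_t}~.
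\]
Fix $\theta_t$ and all entries of $\bzeta_t$ except the $i$-th. By Assumption~\ref{asp:coord}, the two possible values of $g_{t+1,i}$ differ by at least $\theta_t\eta_{t,i}$. Hence $\E_t|g_{t+1,i}|\ge\eta_{t,i}/4$. Moreover, $24\rho\sqrt{\Phi_tS_t}\le\frac18S_t+\frac34K\Phi_t$. Let $\cE_t=\Delta_t+KS_t$, so that $\cE_1=E$. Adding $K$ times the inequality of Lemma~\ref{lem:budget} and using $3\alpha K\le1/16$, we obtain
\begin{equation}
\label{eq:lyap}
\E_t[\cE_{t+1}]\le\cE_t-\frac{S_t}{16}+\beta~.
\end{equation}
In particular, $\E\sum_{t=1}^TS_t\le16(E+T\beta)$.

\textbf{Stationarity.} Let $\cG_t$ be the event that $S_j\le16(E+T\beta)/\delta$ for all $j\le t$, and let $\cG=\cG_T$. By Markov's inequality, $\cG$ has probability at least $1-\delta$. Let $n<t\le T$. On $\cG_t$, the choice of $n$ forces each coordinate to take both signs during the times $t-n+1,\dots,t$. Hence $|g_{t,i}|\le\sum_{j=t-n+1}^{t-1}|g_{j+1,i}-g_{j,i}|$. Combining this with~\eqref{eq:lip} and $\|\nabla F(\bx_t)-\bg_t\|\le2\rho\sqrt{S_{t-1}}$ gives
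\begin{equation}
\label{eq:gradwin}
\|\nabla F(\bx_t)\|^2\le\bigg(8\rho\sum_{j=t-n}^{t-1}\sqrt{S_j}\bigg)^2\le64\rho^2n\sum_{j=t-n}^{t-1}S_j\qquad\text{on }\cG_t~.
\end{equation}
Summing over $t$ and taking expectations proves the first claim.

\textbf{The PL condition.} Smoothness gives $\|\nabla F\|^2\le2\rho(F-F^*)$, so $\mu\le\rho$. Since $n\ge1/\alpha$, it follows that $4K\le\rho^2n/\mu$. By~\eqref{eq:gradwin}, the PL condition, and $S_t\le4S_{t-1}$,
\[
\cE_t\le\frac{33\rho^2n}\mu\sum_{j=t-n}^{t-1}S_j\qquad\text{on }\cG_t~.
\]
Let $e_t=\E[\mathbf 1_{\cG_t}\cE_t]$. The events $\cG_t$ are decreasing, and $\cG_t$ is determined before step $t$. So~\eqref{eq:lyap} gives $\E[\mathbf 1_{\cG_j}S_j]\le16(e_j-e_{j+1}+\beta)$. With $B=528\rho^2n/\mu$, we conclude that $e_t\le B(e_{t-n}-e_t+n\beta)$, that is,
\[
e_t\le\frac B{B+1}(e_{t-n}+n\beta)~.
\]
We iterate this from $t=T$ down to a time $t\le n$, where $e_t\le E+n\beta$. Since $(B+1)n\le\tau$, the second claim follows.
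\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The signs of the gradient suffice to minimize a smooth and strongly convex function at a rate governed by its best diagonal condition number, with only a polylogarithmic dependence on the dimension. Rprop achieves this when its step sizes grow slowly enough. Its stability threshold is $\alpha=\Theta(1/\sqrt\kappa)$, and its best worst-case complexity is $\kappa^{3/2}$ up to logarithms.

\textbf{Limitations.} Gradient descent with a known $D$ needs only about $\kappa$ iterations, and an accelerated method about $\sqrt\kappa$. Our lower bounds concern Rprop, so it remains open whether another sign-based algorithm can improve the exponent $3/2$. We have not optimized the constants, the logarithms, the noise term, or the power of $\rho$ in Theorem~\ref{thm:nonconvex}. Finally, we have not analyzed the variants of Rprop that skip or undo a step after a flip.

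\end{document}
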